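# Counting the Value Functions of Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The winning probabilities of a finite turn-based stochastic parity game form a fixed point of the Bellman operator, although this operator does not depend on the priorities. We ask which fixed points arise as the priorities vary, and how many there are. They are exactly the fixed points for which value-preserving actions can lead from every state to a state of value 0 or 1. No prefix-independent Borel objective produces any other. An arena with $n$ states has at most $3^n$ of them, whatever its actions and probabilities, and some arenas have at least $(1+\sqrt2)^{n-3}$. As a consequence, the exact values for any such objective can be found with at most $1.59n$ calls to an almost-sure solver on action-restricted subgames, given exponential time between calls. A deterministic algorithm that sees the objective only through these calls needs $\Omega(n/\log n)$ of them in the worst case.

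**Keywords:** Stochastic parity game · Bellman operator · Fixed point · Query complexity

## 1 Introduction

**Stochastic Parity Games.** A stochastic parity game (SPG) has two parts. Its *arena* specifies the states, their owners Even ($\square$) and Odd ($\triangle$), the actions and the transition probabilities. Its *priority function* specifies who wins an infinite path. The *value function* assigns to each state the probability that Even wins under optimal play.

**Previous Works: Locating One Fixed Point.** The value function is a fixed point of the Bellman operator $\Phi$. Phalakarn and Hasuo [17] identify the main obstacle to value iteration for SPGs: this fixed point is in general neither the least nor the greatest. To steer the iteration, they compute the almost-sure winning sets of a subgame in every round. These *qualitative calls* are the only place where their algorithm uses the priorities. Earlier work describes the value of a given objective by nested fixed points [3], or certifies it by qualitative tests [7,13].

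**This Work: All Objectives at Once.** Since $\Phi$ depends only on the arena, all priority functions select from the same set of fixed points, which is typically a continuum. *Which fixed points can be selected, and how many are there?*

The obvious counts are large. On $n$ states there are $2^{\Theta(n\log n)}$ parity objectives, and the number of memoryless strategies is not bounded in terms of $n$ at all. We show that the number of value functions is nevertheless single exponential. This also determines, up to a logarithmic factor, how many qualitative calls an algorithm has to make.

**Contributions.** For finite turn-based arenas with $n$ states, we prove the following.

1. A fixed point is the value function of a parity objective if and only if it is *anchored*, a graph condition checkable in polynomial time. Prefix-independent Borel objectives yield exactly the same functions (Theorem 4.4). Realizing one can require $n-2$ distinct priorities (Example 4.6).
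2. There are at most $3^n$ value functions. For every $n\ge3$, some arena has at least $(1+\sqrt2)^{n-3}$ (Theorem 4.9 and Proposition 4.10).
3. For rational transition probabilities and any prefix-independent Borel objective, $n\log_2 3<1.59n$ qualitative calls suffice to compute the value function exactly (Theorem 5.6). This bounds the calls only: the remaining computation takes exponential time.
4. A deterministic algorithm that accesses the objective only through these calls needs $\Omega(n/\log n)$ of them, already for two priorities and constant precision (Theorem 5.9).

We also show that the algorithm of [17], as stated, does not always terminate (Section 5.4). Our proofs do not depend on it.

**Organization.** Sections 2 and 3 give background and related work. Section 4 characterizes and counts the value functions. Section 5 treats qualitative calls, and Section 6 lists open problems.

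## 2 Preliminaries

### 2.1 Stochastic Parity Games

**Definition 2.1 (arena $\mathcal A$).** An *arena* is $\mathcal A=(S,S_\square,S_\triangle,A,\mathrm{Av},\delta)$. Here $S=S_\square\uplus S_\triangle$ is a set of $n$ states and $A$ is a finite set of actions. The non-empty set $\mathrm{Av}(s)\subseteq A$ contains the actions available at $s$, and $\delta(s,a,\cdot)$ is a distribution on $S$ with support $\mathrm{Post}(s,a)$.

A *subarena* consists of a non-empty $X\subseteq S$ and non-empty sets $\mathrm{Av}_X(s)\subseteq\mathrm{Av}(s)$, for $s\in X$, whose actions have all their successors in $X$. It is a *subgame* if $X=S$.

An *objective* is a Borel set $\Omega\subseteq(S\times A)^\omega$ that is *prefix-independent*: adding or deleting a finite prefix does not affect membership. A priority function $\mathcal P:S\to\mathbb N$ defines the *parity objective*, which asks that the least priority seen infinitely often be even. Strategies may depend on the history. By determinacy [16], the value function is

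$$\mathcal V_\Omega(s):=\sup_\sigma\inf_\tau\mathbb P_s^{\sigma,\tau}(\Omega)=\inf_\tau\sup_\sigma\mathbb P_s^{\sigma,\tau}(\Omega),$$

where $\sigma$ and $\tau$ range over strategies of Even and Odd. The *winning sets* are $W_\square:=\mathcal V_\Omega^{-1}(1)$ and $W_\triangle:=\mathcal V_\Omega^{-1}(0)$. For parity objectives, both players have pure memoryless optimal strategies [8].

**Theorem 2.2 ([6,13]).** *In every arena and for every objective, if some state has positive value then some state has value 1. Dually, if some state has value below 1 then some state has value 0.*

We also use a simple monotonicity fact. If a subarena keeps all of Even's actions at its states, then its values are at least the original ones. If it keeps all of Odd's actions, they are at most the original ones.

In examples, $\mathsf{win}$ and $\mathsf{lose}$ denote absorbing states.

### 2.2 Bellman Operator

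**Definition 2.3 (Bellman operator $\Phi$, tight action).** For $f:S\to\mathbb R$, let $\phi_f(s,a):=\sum_{t}\delta(s,a,t)f(t)$. The operator $\Phi:[0,1]^S\to[0,1]^S$ is given by

$$(\Phi f)(s):=\max_{a\in\mathrm{Av}(s)}\phi_f(s,a)\ \ (s\in S_\square),\qquad(\Phi f)(s):=\min_{a\in\mathrm{Av}(s)}\phi_f(s,a)\ \ (s\in S_\triangle).$$

An action $a\in\mathrm{Av}(s)$ is *$f$-tight* if $\phi_f(s,a)=f(s)$. For a fixed point $f$, the $f$-tight actions form a subgame, denoted $\mathcal A_f$.

Every $\mathcal V_\Omega$ is a fixed point of $\Phi$. The next lemma is due to Gimbert and Horn [14]; we include a short proof.

**Lemma 2.4.** *Let $\mathcal V=\mathcal V_\Omega$. The value function of $\Omega$ in $\mathcal A_{\mathcal V}$ is again $\mathcal V$.*

*Proof.* Choose $\eta>0$ with $|\phi_{\mathcal V}(s,a)-\mathcal V(s)|\ge\eta$ for all non-tight actions. Fix a state $s$ and an $\varepsilon$-optimal strategy $\tau$ of Odd from $s$ in $\mathcal A$. Let $\tau'$ follow $\tau$ until $\tau$ first proposes a non-tight action, and play only tight actions from then on.

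Let $\sigma$ be any strategy of Even that uses only tight actions. Let $p_k$ be the probability, under $(\sigma,\tau)$, of a non-tight action within $k$ steps. The state $s_k$ after $k$ steps satisfies $\mathbb E[\mathcal V(s_k)]\ge\mathcal V(s)+\eta p_k$. Even could switch to an almost optimal strategy at step $k$, so also $\mathbb E[\mathcal V(s_k)]\le\mathcal V(s)+\varepsilon$.

Hence $p_k\le\varepsilon/\eta$ for all $k$, and $\mathbb P_s^{\sigma,\tau'}(\Omega)\le\mathcal V(s)+\varepsilon+\varepsilon/\eta$. So the value in $\mathcal A_{\mathcal V}$ is at most $\mathcal V(s)$. The other inequality is symmetric. ∎

## 3 Related Work

### 3.1 The Value of a Given Objective

Chatterjee, Henzinger and Horn [7] verify a guessed value function by almost-sure tests on its level sets. Doyen, Gaba and Guha [12] extend this to real-valued payoffs. Gimbert and Horn [13] compute values by searching through the permutations of the random vertices. These works use the fact that every level set other than those of 0 and 1 can be left, so the necessity of our condition (Lemma 4.2) is implicit in them. To our knowledge, the converse and the number of value functions have not been considered.

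### 3.2 Counting and Searching Fixed Points

The geometry of the whole fixed-point set of a game operator is studied in [1]. Binomial coefficients like ours count the vertices of generic tropical complexes [11]. Our count combines two known methods. One is the maximality inheritance principle of [18], also used in [17]. The other bounds the size of a family by the rank of a matrix of determinants, as in Lovász's two-families theorem [15] and the rank-based approach of [5].

Chen, Li and Yannakakis [9] approximate the fixed point of a max-norm contraction by discarding candidates at a balanced query point. A finite list of candidates is also the starting point of [19], on black-box nested fixed points. The halving step in Section 5 follows this idea.

A recent sign search by OpenAI solves max-norm contractions, and with them turn-based stochastic games, in polynomial time; see [4,10] for accounts and refinements. The query bounds of these contraction solvers grow with the precision. Ours depends only on $n$ and is linear, but we do not improve any running time.

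## 4 Value Functions among the Fixed Points

### 4.1 Intuition

Suppose that tight actions confine the play to states with values strictly between 0 and 1. By Theorem 2.2, no objective can produce these values. This turns out to be the only obstruction.

**Definition 4.1 (anchored fixed point, $\mathrm{Val}(\mathcal A)$).** For a fixed point $f$ of $\Phi$, let $B_f:=\{s:f(s)\in\{0,1\}\}$. We call $f$ *anchored* if every state has a finite path to $B_f$ in $\mathcal A_f$. The set of anchored fixed points is $\mathrm{Val}(\mathcal A)$.

For an anchored $f$, list $S\setminus B_f$ as $s_1,\dots,s_k$ by non-decreasing distance to $B_f$ in $\mathcal A_f$. Fix a tight action $\pi_f(s)$ at every state such that

$$\mathrm{Post}(s_i,\pi_f(s_i))\cap\bigl(B_f\cup\{s_1,\dots,s_{i-1}\}\bigr)\neq\emptyset\qquad(1\le i\le k).\tag{1}$$

If both players follow $\pi_f$, the play reaches $B_f$ almost surely. We will choose priorities that punish a player who prevents this.

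For the count, we let Even follow $\pi_f$ and Odd follow $\pi_g$. When $f\not\le g$, these two strategies trap the play somewhere, and a determinant detects the trap.

### 4.2 Characterization

**Lemma 4.2.** *For every objective $\Omega$, the fixed point $\mathcal V_\Omega$ is anchored.*

*Proof.* Let $f=\mathcal V_\Omega$, and let $X$ be the set of states with no path to $B_f$ in $\mathcal A_f$. Suppose $X\ne\emptyset$. No action of $\mathcal A_f$ leaves $X$. By Lemma 2.4, the subarena of tight actions on $X$ therefore has value function $f|_X$. All its values lie in $(0,1)$, contradicting Theorem 2.2. ∎

**Lemma 4.3.** *Every anchored fixed point $f$ is the value function of a parity objective.*

*Proof.* Give priority 0 to the states with $f=1$ and priority 1 to those with $f=0$. Let $\mathcal P(s_i):=2i+1$ if $s_i\in S_\square$, and $\mathcal P(s_i):=2i$ if $s_i\in S_\triangle$.

Let Even follow $\pi_f$ from a state $s$, against any strategy of Odd. The values of $f$ along the play form a bounded submartingale with finitely many possible values. Almost surely, they are thus eventually equal to a random constant $c$, and $\mathbb E[c]\ge f(s)$. Also almost surely, the set $I$ of states visited infinitely often contains all successors of every state–action pair used infinitely often [2].

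If $c=1$, then all of $I$ has priority 0 and Even wins. If $0<c<1$, then $I\cap B_f=\emptyset$. Let $s_i$ be the member of $I$ with least index. By (1) it does not belong to Even. So the least priority in $I$ is $2i$, and Even wins again.

Hence Even wins with probability at least $\mathbb P(c>0)\ge\mathbb E[c]\ge f(s)$. Symmetrically, by following $\pi_f$, Odd wins with probability at least $1-f(s)$. ∎

**Theorem 4.4.** *For an arena $\mathcal A$ and $f\in[0,1]^S$, the following are equivalent:*

1. *$f$ is the value function of a parity objective on $\mathcal A$;*
2. *$f$ is the value function of a prefix-independent Borel objective on $\mathcal A$;*
3. *$f$ is an anchored fixed point of $\Phi$.*

*For rational data, these conditions can be decided, and a priority function constructed, in polynomial time.*

*Proof.* The equivalence follows from Lemmas 4.2 and 4.3. The test and the construction need one evaluation of $\Phi$ and one breadth-first search. ∎

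### 4.3 Examples

**Example 4.5.** Take $e\in S_\square$ and $o\in S_\triangle$. At either state, the owner may stay, move to the other state, or exit. The exit leads to $\mathsf{win}$ with probability $1/4$ from $e$ and $2/3$ from $o$, and to $\mathsf{lose}$ otherwise. The fixed points with $f(\mathsf{win})=1$ and $f(\mathsf{lose})=0$ form the pentagon

$$\tfrac14\le f(e)\le1,\qquad0\le f(o)\le\tfrac23,\qquad f(o)\le f(e).$$

Exactly its five corners are anchored.

**Example 4.6 (many priorities can be necessary).** Take $\mathsf{win}$, $\mathsf{lose}$ and states $v_1,\dots,v_k$ with alternating owners. At every $v_i$, the action *up* leads to $v_k$. The action *down* leads to $v_{i-1}$ if $i>1$, and to each absorbing state with probability $1/2$ if $i=1$. Let $f(v_i)=1/2$, $f(\mathsf{win})=1$ and $f(\mathsf{lose})=0$. This fixed point is anchored.

Suppose $\mathcal P$ realizes $f$, and fix pure memoryless optimal strategies. As $f(v_k)=1/2$, they choose *down* everywhere. If the owner of $v_i$ switches to *up* at $v_i$ alone, the play from $v_k$ cycles through $v_k,\dots,v_i$. The opponent plays optimally, so the deviating player loses this cycle.

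Thus $m_i:=\min\mathcal P(\{v_i,\dots,v_k\})$ is odd exactly when $v_i\in S_\square$. The sequence $m_1\le\dots\le m_k$ alternates in parity, so $\mathcal P$ uses at least $k=n-2$ distinct priorities.

### 4.4 Counting

We group the anchored fixed points by the states whose owner wins with probability 1:

$$Z_f:=\{s\in S_\square:f(s)=1\}\cup\{s\in S_\triangle:f(s)=0\}.$$

Fix $Z\subsetneq S$. Put $R:=S\setminus Z$ and $\mathcal F_Z:=\{f\in\mathrm{Val}(\mathcal A):Z_f=Z\}$. All members of $\mathcal F_Z$ coincide on $Z$.

**Definition 4.7 (mixed determinant $D$).** For $f\in\mathcal F_Z$, let $P_f$ be the following $R\times R$ matrix. Its row $s$ is zero if $s\in B_f$, and is the restriction of $\delta(s,\pi_f(s),\cdot)$ to $R$ otherwise.

For $f,g\in\mathcal F_Z$, let $P_{f,g}$ take the rows of Even's states from $P_f$ and the rows of Odd's states from $P_g$. Define $D(f,g):=\det(\mathrm{Id}-P_{f,g})$.

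**Lemma 4.8.** *Let $f,g\in\mathcal F_Z$. Then (i) $D(f,f)\ne0$, and (ii) $D(f,g)=0$ whenever $f\not\le g$.*

*Proof.* (i) The matrix $P_f$ is substochastic. By (1), every state of $R$ has a path in $P_f$ to a state whose row is zero or whose action has a successor in $Z$. Such a row has sum below 1. Hence the powers of $P_f$ tend to zero, and $\mathrm{Id}-P_f$ is invertible.

(ii) Let $\gamma:=\max_s(f-g)(s)>0$, and let $M$ be the set of states attaining this maximum. Since $f=g$ on $Z$, we have $M\subseteq R$. Consider $s\in M$.

- Suppose $s\in S_\square$. Then $f(s)\ge\gamma>0$, and $f(s)\ne1$ because $s\notin Z$. So row $s$ of $P_{f,g}$ comes from $a=\pi_f(s)$. We have $f(s)=\phi_f(s,a)$ and $g(s)\ge\phi_g(s,a)$.
- Suppose $s\in S_\triangle$. Then $g(s)\le1-\gamma<1$, and $g(s)\neq0$ because $s\notin Z$. So row $s$ comes from $a=\pi_g(s)$. We have $f(s)\le\phi_f(s,a)$ and $g(s)=\phi_g(s,a)$.

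In both cases $\gamma=(f-g)(s)\le\phi_{f-g}(s,a)\le\gamma$, which forces $\mathrm{Post}(s,a)\subseteq M$. The $|M|$ rows of $\mathrm{Id}-P_{f,g}$ indexed by $M$ are therefore supported on $M$, and each has sum zero. They lie in a space of dimension $|M|-1$, so they are linearly dependent. ∎

**Theorem 4.9.** *An arena with $p$ states of Even and $q$ states of Odd satisfies*

$$|\mathrm{Val}(\mathcal A)|\ \le\ \sum_{i=0}^{p}\sum_{j=0}^{q}\binom pi\binom qj\binom{i+j}{i}\ \le\ 3^{p+q}.$$

*Proof.* Let $R=S\setminus Z$ contain $i$ states of Even and $j$ states of Odd. We show $|\mathcal F_Z|\le\binom{i+j}i$. This is clear if $R=\emptyset$.

Otherwise, order $\mathcal F_Z$ by a linear extension of the pointwise order. By Lemma 4.8, the matrix $(D(f,g))_{f,g\in\mathcal F_Z}$ is triangular with non-zero diagonal. Its rank is thus $|\mathcal F_Z|$.

On the other hand, Laplace expansion along Even's $i$ rows gives

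$$D(f,g)=\sum_{J\subseteq R,\ |J|=i}\xi_J(f)\,\zeta_J(g).$$

Here $\xi_J(f)$ is the minor of $\mathrm{Id}-P_f$ on Even's rows and the columns $J$, and $\zeta_J(g)$ is the signed complementary minor of $\mathrm{Id}-P_g$. So the rank is at most $\binom{i+j}i$.

Summing over $Z$ gives the first inequality. The second follows from $\binom{i+j}i\le2^{i+j}$. ∎

If one player owns all states, the sum equals $2^n$, which is attained by $n$ absorbing states. Two players can have exponentially more value functions.

**Proposition 4.10.** *For every $n\ge3$, some arena with $n$ states has at least $(1+\sqrt2)^{n-3}$ anchored fixed points.*

*Proof.* Let $k=n-2$ and $1>u_1>\dots>u_k>1/2$. Take $\mathsf{win}$, $\mathsf{lose}$ and a line of states $v_1,\dots,v_k$ with alternating owners. At $v_i$ the owner may stay, move to a neighbour, or exit. With probability $u_i$, the exit leads to the opponent's absorbing state ($\mathsf{lose}$ if Even exits, $\mathsf{win}$ if Odd exits). Otherwise it leads to the other absorbing state.

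Set $f(\mathsf{win})=1$ and $f(\mathsf{lose})=0$. Write $z_i=1-f(v_i)$ for Even's states and $z_i=f(v_i)$ for Odd's. Because of the self-loops, $f$ is a fixed point exactly when

$$0\le z_i\le u_i\quad(i\le k),\qquad z_i+z_{i+1}\le1\quad(i<k).\tag{2}$$

A *pattern* cuts $\{1,\dots,k\}$ into single *zeros* and intervals called *blocks*. Each block $[i,j]$ has a *pivot* $m\in\{j-1,j\}\cap[i,j]$. A block with pivot $j$ must be last or be followed by a zero. Given a pattern, put $z_l=0$ at the zeros. In a block with pivot $m$, put $z_l=u_m$ if $l\equiv m\pmod2$, and $z_l=1-u_m$ otherwise.

We check (2). In a block, $l\equiv m$ implies $l\le m$ and so $u_m\le u_l$. Also $1-u_m<1/2<u_l$. Adjacent entries within a block sum to 1. If a block $[i,j]$ is followed directly by another block, then $z_j+z_{j+1}\le1-u_{j-1}+u_{j+1}<1$. Pairs containing a zero satisfy (2) trivially.

The resulting fixed point is anchored. Indeed, zeros lie in $B_f$, moves within a block are tight, and the exit at each pivot is tight. Each non-zero entry determines its pivot, so different patterns give different fixed points.

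A pattern is a sequence of pieces of three kinds: a zero, a block with pivot $j-1$, or a block with pivot $j$ followed by a zero. It may end with one further block with pivot $j$. The generating function of the number $N_k$ of patterns is therefore

$$\frac1{1-x-\frac{2x^2}{1-x}}\cdot\frac1{1-x}=\frac1{1-2x-x^2}.$$

So $N_0=1$, $N_1=2$ and $N_k=2N_{k-1}+N_{k-2}$, which gives $N_k\ge(1+\sqrt2)^{k-1}$. ∎

## 5 Our Algorithm with Linearly Many Qualitative Calls

**Problem 5.1.** An arena with rational probabilities is given, and an objective $\Omega$ is hidden. A *qualitative call* names a subgame and receives its winning sets $W_\square,W_\triangle$ for $\Omega$. Compute $\mathcal V:=\mathcal V_\Omega$ with few calls.

### 5.1 Algorithm

The algorithm starts from the list $\mathrm{Val}(\mathcal A)$ and halves it with every call. Each call is derived from a trial function $x\in[0,1]^S$, which need not be a fixed point or a bound on $\mathcal V$.

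**Definition 5.2 (trial subgame $\mathcal A^x$).** For $Y\subseteq S$, an action $a$ at $s$ is *$Y$-rising* if $\phi_x(s,a)>x(s)$, or if $\phi_x(s,a)=x(s)$ and $\mathrm{Post}(s,a)\cap Y\ne\emptyset$. Let $Y^+$ be the least set $Y$ that contains

- every state of Even with some $Y$-rising action, and
- every state of Odd all of whose actions are $Y$-rising.

Define *$Y$-falling* and $Y^-$ dually, reversing the inequality and exchanging the players. An action is *neutral* if it is neither $Y^+$-rising nor $Y^-$-falling.

Let $H:=S\setminus(Y^+\cup Y^-)$. The subgame $\mathcal A^x$ keeps the neutral actions at the states of $H$, and all actions elsewhere.

A state of Even in $H$ has no $Y^+$-rising action, and has some action that is not $Y^-$-falling. So it has a neutral action, and dually so does a state of Odd in $H$. Neutral actions are $x$-tight and have all their successors in $H$.

Let $\|\cdot\|$ be the maximum norm and let $U\subseteq S$. A function $f\ne x$ *agrees with* $(x,U)$ if every state with $(f-x)(s)=\|f-x\|$ lies in $U$, and every state with $(f-x)(s)=-\|f-x\|$ lies outside $U$.

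**Algorithm 1.**

1. Set $\mathcal C\leftarrow\mathrm{Val}(\mathcal A)$.
2. If $\mathcal C$ has one element, return it.
3. Choose $x\in[0,1]^S$ minimizing $\sum_{f\in\mathcal C}\|f-x\|$.
4. Call the solver on $\mathcal A^x$, obtaining $W_\square$ and $W_\triangle$.
5. If $x\in\mathcal C$, $W_\square=x^{-1}(1)$ and $W_\triangle=x^{-1}(0)$, return $x$.
6. Set $U\leftarrow Y^+\cup(W_\square\cap H)$.
7. Keep in $\mathcal C$ only the $f\neq x$ that agree with $(x,U)$, and go to Line 2.

Line 1 needs no call. By (1), an anchored $f$ is determined by its values on $B_f$ and the linear equations $f(s)=\phi_f(s,\pi_f(s))$ elsewhere. So it suffices to solve at most $(|A|+2)^n$ linear systems and test the solutions. Line 3 is a linear program.

### 5.2 Correctness and Number of Calls

**Lemma 5.3.** *Let $x\in[0,1]^S$, let $U$ be as in Line 6, and put $d:=\mathcal V-x$. If $\min d<0$, then no minimizer of $d$ lies in $U$. If $\max d>0$, then every maximizer of $d$ lies in $U$.*

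*Proof.* Let $M$ be the set of minimizers of $d$. Call an action $a$ at $s\in M$ *relevant* if $s\in S_\square$ or $a$ is $\mathcal V$-tight. A relevant action satisfies $\phi_{\mathcal V}(s,a)\le\mathcal V(s)$, so

$$\phi_x(s,a)=\phi_{\mathcal V}(s,a)-\phi_d(s,a)\le\mathcal V(s)-\min d=x(s).\tag{3}$$

Equality holds only if $a$ is $\mathcal V$-tight and $\mathrm{Post}(s,a)\subseteq M$. Hence no relevant action is $(S\setminus M)$-rising. Every state of Odd has a $\mathcal V$-tight action, so $S\setminus M$ is closed under the rules defining $Y^+$. Therefore $Y^+\cap M=\emptyset$, and no relevant action is $Y^+$-rising.

Suppose $X:=M\cap H$ is non-empty. On $X$, give Even her neutral actions and Odd his $\mathcal V$-tight actions. The latter are not $Y^+$-rising, as just shown. They are not $Y^-$-falling either, since a state of Odd with such an action lies in $Y^-$.

So all the chosen actions are neutral and relevant. They give equality in (3), hence they are $\mathcal V$-tight and stay in $X$. We obtain a subarena of $\mathcal A^x$ that keeps all of Even's actions. It is also a subarena of $\mathcal A_{\mathcal V}$ that keeps all of Odd's actions. Write $\mathcal V^X$ for its value function and $\mathcal V^x$ for that of $\mathcal A^x$. Monotonicity and Lemma 2.4 give

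$$\mathcal V^x\le\mathcal V^X\le\mathcal V=x+\min d\quad\text{on }X.$$

If $\min d<0$, the right-hand side is below 1. So $X\cap W_\square=\emptyset$, and the first claim follows.

Now let $M$ be the set of maximizers. The dual argument gives $M\cap Y^-=\emptyset$. If $X:=M\cap H$ is non-empty, it also gives a subarena on $X$ with $\mathcal V^x\ge\mathcal V^X\ge x+\max d$. If $\max d>0$, no state of this subarena has value 0. By Theorem 2.2 all its states have value 1, so $X\subseteq W_\square$. Hence $M\subseteq Y^+\cup X\subseteq U$. ∎

**Lemma 5.4.** *Let $x$ be a fixed point of $\Phi$. Then $x=\mathcal V$ if and only if the winning sets of $\mathcal A^x$ are $W_\square=x^{-1}(1)$ and $W_\triangle=x^{-1}(0)$.*

*Proof.* As $\Phi x=x$, we have $Y^+=Y^-=\emptyset$. So $\mathcal A^x=\mathcal A_x$ and $U=W_\square$. The "only if" part is Lemma 2.4.

Conversely, suppose $\max(\mathcal V-x)>0$. By Lemma 5.3, a maximizer lies in $W_\square=x^{-1}(1)$, which is impossible. So $\mathcal V\le x$. Exchanging the players gives $\mathcal V\ge x$. ∎

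**Lemma 5.5.** *Line 7 keeps at most half of $\mathcal C$.*

*Proof.* Clipping to $[0,1]^S$ does not increase the distance to any member of $\mathcal C$. Thus $x$ minimizes the sum in Line 3 over all of $\mathbb R^S$.

Let $\chi$ be $1$ on $U$ and $-1$ elsewhere, and move from $x$ to $x+t\chi$ for a small $t>0$. The distance to each kept function decreases by exactly $t$. The distance to each discarded function increases by at most $t$. The sum cannot decrease, so at least as many functions are discarded as kept. ∎

**Theorem 5.6.** *For every arena with rational probabilities and every prefix-independent Borel objective $\Omega$, Algorithm 1 returns $\mathcal V_\Omega$ after at most $\log_2|\mathrm{Val}(\mathcal A)|\le n\log_23$ qualitative calls.*

*Proof.* Initially $\mathcal V\in\mathcal C$, by Theorem 4.4. As long as this holds, Line 5 returns exactly when $x=\mathcal V$, by Lemma 5.4. Otherwise $\mathcal V$ survives Line 7, by Lemma 5.3. So the output is correct.

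By Lemma 5.5, a $t$-th call is made only if $|\mathrm{Val}(\mathcal A)|/2^{t-1}\ge2$. Theorem 4.9 completes the proof. ∎

### 5.3 Lower Bound

We hide a sequence of bits in the priorities. A call can read a bit only if it correctly guesses the preceding $k$ bits.

Fix $h\ge2$, and put $k:=\lceil\log_{3/2}(32h)\rceil$ and $\lambda:=1-1/h$. The arena consists of $\mathsf{win}$, $\mathsf{lose}$ and a *ring* $R_{i,b}$ for each $1\le i\le h$ and $b\in\{0,1\}$. Each ring has its own Even states $e_j$ and Odd states $o_{j,c}$, for $1\le j\le k$ and $c\in\{0,1\}$. So $n=6hk+2$.

Let $r_{i,b}$ be the state $e_1$ of $R_{i,b}$. For $i\le0$, put $r_{i,0}:=\mathsf{win}$ and $r_{i,1}:=\mathsf{lose}$. The moves in $R_{i,b}$ are as follows.

- At $e_j$, Even chooses $c$ and moves to $o_{j,c}$.
- At $o_{j,c}$, Odd either continues to $e_{j+1}$, where $e_{k+1}=e_1$, or *exits*.
- This exit leads to $r_{i-j,c}$ with probability $\lambda$. The remaining probability is split equally between $\mathsf{win}$ and $\mathsf{lose}$.

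Let $\beta\in\{0,1\}^h$, with $\beta_i:=0$ for $i\le0$. The *address* of index $i$ is $(\beta_{i-1},\dots,\beta_{i-k})$. To *mark* a ring with $z\in\{0,1\}^k$ is to give priority 1 to all its states $e_j$ and $o_{j,z_j}$.

The priority function $\mathcal P_\beta$ marks each ring $R_{i,1-\beta_i}$ with the address of $i$. It gives priority 1 to $\mathsf{lose}$, and priority 0 to all remaining states.

**Lemma 5.7.** *Under $\mathcal P_\beta$, the value of $r_{i,b}$ is $\frac12\pm\frac12\lambda^{\max(i,0)}$, with the plus sign exactly when $b=\beta_i$.*

*Proof.* This is clear for $i\le0$. Let $i\ge1$. By induction, the exit at $o_{j,c}$ is worth $\frac12\pm\frac12\lambda^{1+\max(i-j,0)}$, with the plus sign exactly when $c=\beta_{i-j}$. The exponent is at most $i$, with equality for $j=1$.

In the unmarked ring, Even secures $\frac12+\frac12\lambda^i$ by always choosing $c=\beta_{i-j}$. Odd holds her to this by exiting at once.

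In the marked ring, Odd holds her to $\frac12-\frac12\lambda^i$ by exiting exactly at the states of priority 0. Even secures this amount by choosing $c\ne\beta_{i-j}$ exactly when $j=1$. ∎

For a given call, the *blank answer* on a ring is the answer that its states would receive if the ring were unmarked.

**Lemma 5.8.** *Fix a call and a ring. The blank answer does not depend on the markings of other rings. Moreover, the call determines at most one $z$, its* probe *on this ring, such that every marking other than $z$ yields the blank answer.*

*Proof.* Let $C_j$ be the set of choices kept at $e_j$. Let $C'_j\subseteq C_j$ contain those $c$ for which the exit at $o_{j,c}$ is removed. An exit lets each player win with probability at least $1/(2h)$. Suppose the ring is unmarked, or is marked with a $z$ such that $\prod_jC_j\ne\{z\}$ and $\prod_jC'_j\ne\{z\}$.

Even can then visit priority 0 in every lap until an exit occurs. So no state of the ring is in $W_\triangle$.

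If some $C'_j$ is empty, Odd can force an exit, and no state of the ring is in $W_\square$. Otherwise, Even can choose within the sets $C'_j$ and still visit priority 0 in every lap. In that case $W_\square$ contains exactly the states of the ring that have no available exit.

This description depends only on the call. Finally, as $C'_j\subseteq C_j$, at most one $z$ satisfies $\prod_jC_j=\{z\}$ or $\prod_jC'_j=\{z\}$. ∎

**Theorem 5.9.** *Consider a deterministic algorithm that accesses the priorities only through qualitative calls. Suppose it approximates $\mathcal V(r_{h,0})$ with error below $1/8$ for every $\mathcal P_\beta$. Then for some $\beta$ it makes at least $h/7=\Omega(n/\log n)$ calls.*

*Proof.* Suppose it always makes fewer than $h/7$ calls. An adversary maintains a fixed prefix $\beta_1,\dots,\beta_m$, initially empty. It also keeps a list of probes $(i,z)$, where $i$ is the index of the probed ring. Each call has at most two probes per index.

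A listed probe is *active* if $m<i\le m+k+1$, and $z_j=\beta_{i-j}$ whenever $i-j\le m$. Its weight is then $(2/3)^{i-m-1}$. Let $\Psi$ be the total weight of the active probes. If $\Psi<1$, then no listed probe at index $m+1$ equals the address of $m+1$.

*Fixing a bit.* Assume $\Psi<1$. Every active probe then has $i\ge m+2$, so it prescribes a value for $\beta_{m+1}$. Choose the value that contradicts at least half of the weight, and increase $m$. The surviving weights grow by a factor $3/2$. At most $2h$ probes become active, each with weight $(2/3)^k$. Hence

$$\Psi_{\rm new}\le\tfrac34\Psi+\tfrac1{16}<1.\tag{4}$$

*Answering a call.* Assume $\Psi\le1/2$, as holds initially. Add to the list the call's probes with $i>m+7$. This increases $\Psi$ by at most $2\sum_{r\ge7}(2/3)^r<1/2$. Then fix seven bits. By (4), afterwards $\Psi\le(3/4)^7+1/4<1/2$.

Answer truthfully on the absorbing states and on the rings of index at most the new $m$. This part of the answer depends only on the fixed prefix. On all later rings, give the blank answer.

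*Conclusion.* When the algorithm stops, $m\le h-1$. Fix further bits by the same rule until $m=h-1$. Since $\Psi<1$ throughout, no listed probe equals the address of its index. By Lemma 5.8, all answers are therefore correct for both values of $\beta_h$.

As $\lambda^h\ge1/4$, Lemma 5.7 shows that $\mathcal V(r_{h,0})$ is at least $5/8$ in one case and at most $3/8$ in the other. The output is wrong in one of them. ∎

### 5.4 Comparison with [17]

The algorithm SPG-BVI of [17] makes a qualitative call in every iteration. The subgame keeps Even's best actions for an upper bound $u_i$ and Odd's best actions for a lower bound $\ell_i$. On each bottom maximal end component within Even's winning set, $\ell_i$ is then raised to the least $\phi_{\ell_i}$-value of Odd's actions that do not belong to the component. In the July 2026 version, this loop can run forever.

**Example 5.10.** Take $s\in S_\triangle$, $t\in S_\square$, $\mathsf{win}$ and $\mathsf{lose}$. The state $\mathsf{lose}$ has priority 1, and the others have priority 0.

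- At $s$, Odd may stay, move to $t$, or choose the distribution $\frac34\mathsf{win}+\frac14\mathsf{lose}$.
- At $t$, Even may move to $s$, or choose $\frac12t+\frac14\mathsf{win}+\frac14\mathsf{lose}$.

Then $\mathcal V(s)=3/4$. The first iteration settles the absorbing states and leaves $\ell_1(s)=\ell_1(t)=0$.

Suppose $\ell_{i-1}(s)=\ell_{i-1}(t)=y<1/2$. The Bellman step gives $y$ at $s$ and $y/2+1/4>y$ at $t$. So only the self-loop is kept at $s$, and $t$ lies in no end component of the subgame. The component $\{s\}$ is raised to $y/2+1/4$.

Thus $\ell_i(s)=\ell_i(t)=1/2-2^{-i}$ for all $i\ge1$, while $u_i(s)\ge3/4$. For $\varepsilon\le1/8$, the stopping test $u_i(s)-\ell_i(s)\le2\varepsilon$ never succeeds.

The convergence proof in [17] assumes that late iterates and their limit keep the same actions. Here, staying and moving to $t$ tie only in the limit. Algorithm 1 takes no limit, since it shrinks a finite list. Its price is the exponential work on that list, whereas the work between calls in SPG-BVI is a polynomial number of arithmetic operations.

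## 6 Conclusions and Future Work

The value functions of a finite turn-based arena are its anchored Bellman fixed points, whether one allows parity objectives or all prefix-independent Borel objectives. There are at most $3^n$ of them, and linearly many qualitative calls single out the right one.

Three questions remain open. The base of the maximal count lies between $1+\sqrt2$ and $3$, and we have not determined it. A logarithmic gap separates Theorems 5.6 and 5.9, and the lower bound concerns only calls on action-restricted subgames. Finally, we do not know whether $O(n)$ calls can be combined with polynomial time between them.

## References

1. Akian, M., Gaubert, S., Vannucci, S.: Ambitropical geometry, hyperconvexity and zero-sum games. arXiv:2108.07748
2. de Alfaro, L.: Formal verification of probabilistic systems. PhD thesis, Stanford University (1997)
3. de Alfaro, L., Majumdar, R.: Quantitative solution of omega-regular games. J. Comput. Syst. Sci. 68(2) (2004)
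4. Asadi, A., Chatterjee, K., Ibsen-Jensen, R., Totzke, P.: Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612
5. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. 243 (2015)
6. Chatterjee, K.: Concurrent games with tail objectives. Theor. Comput. Sci. 388 (2007)
7. Chatterjee, K., Henzinger, T.A., Horn, F.: Stochastic games with finitary objectives. MFCS 2009
8. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Quantitative stochastic parity games. SODA 2004
9. Chen, X., Li, Y., Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. STOC 2024
10. Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645
11. Develin, M., Sturmfels, B.: Tropical convexity. Doc. Math. 9 (2004)
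12. Doyen, L., Gaba, P., Guha, S.: Expectation in stochastic games with prefix-independent objectives. arXiv:2405.18048
13. Gimbert, H., Horn, F.: Solving simple stochastic tail games. SODA 2010
14. Gimbert, H., Horn, F.: Optimal strategies in perfect-information stochastic games with tail winning conditions. arXiv:0811.3978
15. Lovász, L.: Flats in matroids and geometric graphs. In: Combinatorial Surveys. Academic Press (1977)
16. Martin, D.A.: The determinacy of Blackwell games. J. Symb. Log. 63(4) (1998)
17. Phalakarn, K., Hasuo, I.: Value iteration for stochastic parity games. arXiv:2607.18355
18. Phalakarn, K., Tsai, Y.C., Hasuo, I.: Widest path games and maximality inheritance in bounded value iteration for stochastic games. ATVA 2025
19. Polynomially many queries suffice for black-box nested fixpoint evaluation. arXiv:2612.42286
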